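\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\setcitestyle{square,authoryear}
\newcommand{\df}[1]{\textbf{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbf{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\title{Responsiveness Suffices for Swap Bounded Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each agent must receive one object in every period. Echenique, Goel and Lee obtain swap bounded envy and EF1 when preferences are monotonic, responsive and directionally separable. We show that responsiveness alone guarantees swap bounded envy, for any number of agents. With monotonic preferences our allocation is also EF2, and EF1 can be achieved if agents agree on the ranking of each period's objects. When the number of agents is a prime power, swap bounded envy can be achieved for arbitrary preferences.
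\end{abstract}

\section{Introduction}

A college houses Carol and Dan for four years, and gives each of them one room per year. Carol has no trouble ranking the rooms available in a given year. What is harder is to weigh one year against another. If she will have a quiet room as a senior, she plans to write a thesis, and then a good junior room matters a great deal. If not, she would sooner have her good room as a freshman. Can the college keep her envy of Dan small?

\citet{EGL} propose a way to measure such envy. Carol's envy is \df{swap bounded (swapBE)} if there is a reference bundle, no better than her own, with which a single exchange of rooms would leave her free of envy. Their main result, Proposition 2, is that a combination of Top Trading Cycles and Serial Dictatorship (TTC+SD) achieves swapBE together with envy-freeness up to one good (EF1). Rooms are taken to be goods, and two further assumptions are made. Preferences are \emph{responsive}: a better room in one year makes for a better bundle. They are also \emph{directionally separable}: a later room never changes the comparison between two earlier histories. Carol satisfies the first assumption and violates the second. With such preferences TTC+SD can fail both fairness criteria.

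We prove that swapBE does not need separability. For any number of agents with responsive preferences, there is an allocation in which each instance of envy disappears once \emph{two} rooms in the envied bundle are replaced by other rooms (Proposition~\ref{prop:main}). This property implies swapBE and, when rooms are goods, envy-freeness up to two goods (EF2). Moreover, the agents can be listed in any order beforehand, and one replacement then suffices whenever an earlier agent envies a later one.

If the agents agree on the ranking of each year's rooms, one replacement suffices for everybody, however much they disagree about how the years interact (Proposition~\ref{prop:common}). As a consequence, EF1 and swapBE are compatible on a domain that strictly contains that of Echenique, Goel and Lee (Proposition~\ref{prop:hybrid}).

When the number of agents is a prime power, the two-replacement bound holds for arbitrary preferences (Proposition~\ref{prop:prime}). The same method shows that three agents with additive utilities always have a swap envy-free allocation, meaning that an agent's own bundle can serve as her reference bundle (Proposition~\ref{prop:three}).

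These results have two limitations. We do not settle whether EF1 can be achieved for all monotonic responsive preferences. And our proofs are topological: for responsive preferences they yield a polynomial-time procedure only when the number of agents is fixed.

\paragraph{Related Literature.}

EF1 goes back to \citet{LMMS} and \citet{Budish}. \citet{BB} achieve it for additive utilities when bundles are constrained category by category. Like TTC+SD, their algorithm alternates between picking objects and removing envy cycles. \citet{CES} obtain an ordinal version of EF1, both in each period and overall, when agents share one ranking of the objects of all periods. Proposition~\ref{prop:common} requires agreement only within periods.

\citet{CN} introduce swap envy-freeness, and establish it in several cases of a model in which the same objects are matched repeatedly. \citet{SHS} treat two additive agents under category constraints.

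The closest work on non-additive preferences is \citet{CRDS}. For a prime-power number of agents with arbitrary valuations, they find allocations of nearly equal sizes in which envy is eliminated by removing at most one object from each of the two bundles. That theorem constrains the size of a bundle, but does not deliver one object per period.\footnote{Their paper links to an addendum with stronger results, which we have not consulted.} They also show that swap envy-free allocations need not exist for general valuations.

Several of our tools have precedents. Rounding a topological solution by means of auxiliary valuations appears in \citet{Bilo}. \citet{CRDS} combine this with disjoint pools of objects, from which bundles are selected after their owners are known. Matching agents through a doubly stochastic matrix of demands follows \citet{Gale}. Using nearly equal budgets, and giving up the costliest object to meet a budget, follows \citet{Budish}. Our main new ingredient is the continuous draft of Section~\ref{sec:draft}. It respects the constraints of all periods while leaving at most one object per bundle outside its owner's control, and it lets us treat any number of responsive agents with Brouwer's theorem.

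\section{Setup}

The agents are $\N=\{1,\dots,n\}$, with $n\ge2$, and the periods are $t=1,\dots,T$. Period $t$ has a set $O_t$ of $n$ objects and a null object $\emptyset_t$. Each agent $i$ has a complete and transitive preference $\succeq_i$ over $\prod_t(O_t\cup\{\emptyset_t\})$. A tuple that stops before period $T$ is understood to continue with null objects.

A \df{bundle} is an element of $X=\prod_tO_t$. We write $(o,S_{-t})$ for the result of putting $o$ in period $t$ of $S$. An \df{allocation} $\mu$ consists of a bijection $\mu_t:\N\to O_t$ for each $t$, and $\mu(i)$ is the bundle of agent $i$. Thus every object is assigned and nobody receives a null object. For a real number $y$, let $y^+=\max\{y,0\}$.

\paragraph{Properties of preferences.}

A preference is \df{monotonic} if replacing an object with the null object is never a strict improvement.

The preference $\succeq_i$ is \df{responsive} if for each $t$ there is a strict linear order $P_{it}$ on $O_t$ such that
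\[
o\mathrel{P_{it}}o'\implies(o,S_{-t})\succeq_i(o',S_{-t})\quad\text{for all }S_{-t}.
\]
This is implied by the responsiveness assumption of \citet{EGL}. A bundle $S$ \df{dominates} $S'$ for $i$ if $S_t$ is weakly above $S'_t$ under $P_{it}$ for every $t$. In that case $S\succeq_iS'$. Responsive preferences have \df{common rankings} in period $t$ if $P_{it}$ can be chosen independently of $i$.

The preference $\succeq_i$ is \df{directionally separable at $t$} if
\[
S\succeq_iS'\iff(S,o)\succeq_i(S',o)\quad\text{for all }S,S'\in\textstyle\prod_{\tau<t}O_\tau\text{ and }o\in O_t.
\]
\citet{EGL} assume this at every $t\ge2$. Finally, $\succeq_i$ is \df{additive} if it is represented on $X$ by a function of the form $u_i(S)=\sum_tu_{it}(S_t)$.

\paragraph{Fairness.}

Agent $i$ \df{envies} $j$ if $\mu(j)\succ_i\mu(i)$. An allocation is \df{EF$k$} if every instance of envy can be eliminated by turning at most $k$ objects of the envied bundle into null objects. It has \df{swapBE} if, whenever $i$ envies $j$, there are $R\in X$ and a period $t$ with
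\begin{equation}\label{eq:be}
\mu(i)\succeq_iR\quad\text{and}\quad(\mu_t(j),R_{-t})\succeq_i(R_t,\mu_{-t}(j)).
\end{equation}
It is \df{swap envy-free (swapEF)} if one can always take $R=\mu(i)$.

We obtain swapBE and EF$k$ from a single bound, which makes no use of null objects.

\begin{definition}
An allocation $\mu$ is \df{$k$-replaceable for $(i,j)$} if $\mu(i)\succeq_iR$ for some $R\in X$ that differs from $\mu(j)$ in at most $k$ periods. It is \df{$k$-replaceable} if this holds for all $i,j\in\N$.
\end{definition}

\begin{lemma}\label{lem:replace}
\begin{enumerate}
\item A $2$-replaceable allocation has swapBE.
\item If preferences are monotonic, a $k$-replaceable allocation is EF$k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(Statement 1.)} Let $\mu(j)\succ_i\mu(i)\succeq_iR$, with $R$ as in the definition. If $R$ and $\mu(j)$ differ only in period $t$, the second comparison in \eqref{eq:be} reads $\mu(j)\succeq_iR$, which is true. If they differ in two periods $s$ and $t$, let
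\[
Y=(\mu_s(j),R_{-s})=(R_t,\mu_{-t}(j)),\qquad Z=(\mu_t(j),R_{-t})=(R_s,\mu_{-s}(j)).
\]
Period $s$ satisfies \eqref{eq:be} if $Y\succeq_iZ$, and period $t$ does if $Z\succeq_iY$.\footnote{The same symmetry underlies Theorem 4(i) of \citet{CRDS}.}

\textbf{(Statement 2.)} Put null objects in the periods where $\mu(j)$ and $R$ differ. The result is no better than $R$.
\end{proof}

\section{Fair allocations for responsive preferences}

\subsection{TTC+SD is not EF1 or swapBE without separability}

TTC+SD begins with an arbitrary assignment of the period-1 objects. Before each later period, it lets agents trade the bundles they have accumulated. They then pick new objects in an order that puts each agent ahead of those she still envies. Without separability, envy over partial bundles can be a poor guide to envy over full ones.

\begin{example}\label{ex:ttc}
There are two agents and seven periods, each with a good room and a bad room. Let $q_t$ be $2$, $1$ or $0$ according as the period-$t$ object is good, bad or null, and let $\gamma$ be the number of good rooms. Both agents have the utility
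\[
10q_1+\sum_{t=2}^7q_t+100\,\gamma\cdot\mathbf 1\{q_6+q_7>0\},
\]
which is monotonic and responsive. Say that agent 1 starts with the good room. No trade ever occurs. Agent 2 is envious before each of periods $2,\dots,6$, and agent 1 before period $7$. So agent 1 ends with two good rooms and agent 2 with five.

Removing one room from agent 2 leaves a utility above $400$, so EF1 fails. A reference bundle for agent 1 has at most two good rooms. After a swap it has at most three, against at least four, so swapBE fails too.
\end{example}

\subsection{A continuous draft}\label{sec:draft}

We choose the picking orders of all periods at once. Objects are drafted by $n$ \df{slots}, indexed by $h\in\N$, and the slots are matched to agents afterwards. Slot $h$ drafts in period $t$ according to a strict linear order $\rhd_{ht}$ on $O_t$, and it has a \df{priority} $x_h\in\R$. As $x_h$ rises, the slot moves forward in one period's queue at a time. To make this move continuous, the slot gradually releases its object to those behind it, changes its place while absent, and then gradually returns.

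\paragraph{Queues.}
Given $x\in\R^n$, the \df{level} of slot $h$ in period $t$ is $\lfloor(x_h-t+\frac12)/T\rfloor$. The period-$t$ \df{queue} lists the slots by decreasing level, with ties broken by a fixed order. The level jumps when $x_h$ crosses the set $\{t-\frac12+kT:k\in\mathbf Z\}$. Let $d_{ht}$ be the distance from $x_h$ to this set, and put
\[
\lambda_{ht}=(1-4d_{ht})^+,\qquad\alpha_{ht}=\min\{1,(4d_{ht}-1)^+\}.
\]
Period $t$ is \df{special} for $h$ if $d_{ht}<\frac12$. The $T$ sets just described partition the half-integers, so each slot has at most one special period. Slot $h$ is \df{absent} in period $t$ if $d_{ht}<\frac14$, and \df{present} otherwise. An absent slot has $\alpha_{ht}=0$, and a present slot has $\lambda_{ht}=0$. In a period that is not special for it, a slot is present and has $\alpha_{ht}=1$.

\paragraph{Availability and costs.}
We define the \df{availability} $a_{ht}(o)\in[0,1]$ of $o\in O_t$ by moving down the period-$t$ queue. At the first slot every object has availability $1$. Given the availabilities at $h$, let
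\[
b_{ht}(o)=\max\{a_{ht}(o'):o'\rhd_{ht}o\},
\]
where an empty maximum is $0$. At the next slot $h'$, let
\begin{equation}\label{eq:avail}
a_{h't}(o)=a_{ht}(o)\cdot\max\{\lambda_{ht},\,2b_{ht}(o)-1\}.
\end{equation}
The \df{cost} of an object, and of a bundle, at slot $h$ is
\[
c_{ht}(o)=8\alpha_{ht}\max\Big\{0,\ \tfrac14-a_{ht}(o),\ b_{ht}(o)-\tfrac14\Big\},\qquad C_h(S)=\sum_tc_{ht}(S_t).
\]
Slot $h$ \df{holds} $o\in O_t$ if $h$ is present in period $t$, $a_{ht}(o)>0$ and $b_{ht}(o)<\frac12$. A slot may hold several objects. We record four facts.
\begin{itemize}
\item[(D1)] Availability never increases along a queue. An object held by $h$ has availability $0$ at all later slots. In particular, no object is held by two slots.
\item[(D2)] At the $k$th slot of a queue, at least $n-k+1$ objects have availability $1$. Indeed, among the objects with availability $1$ at $h$, all but the $\rhd_{ht}$-best have $b_{ht}=1$, and so keep availability $1$ at the next slot.
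\item[(D3)] Let the \df{default} $e_{ht}$ be the $\rhd_{ht}$-best object with $a_{ht}\ge\frac14$. It exists by (D2), and $b_{ht}(e_{ht})<\frac14$. Hence it costs $0$, and $h$ holds it if $h$ is present.
\item[(D4)] If $t$ is not special for $h$ and $c_{ht}(o)<2$, then $h$ holds $o$. If $h$ is absent in period $t$, then $c_{ht}$ is identically $0$.
\end{itemize}

An allocation $\nu$ of the objects to the slots is \df{admissible} if, in every period, each present slot receives an object that it holds, and each absent slot receives an object with positive availability at that slot.

\begin{lemma}\label{lem:draft}
\begin{enumerate}
\item Each cost $c_{ht}(o)$ is continuous in $x$.
\item Fix $x$, and bundles $S^h$ with $C_h(S^h)<2$ for all $h$. There is an admissible $\nu$ such that $\nu_t(h)=S^h_t$ when $t$ is not special for $h$, and $c_{ht}(\nu_t(h))=0$ when it is. In particular, $C_h(\nu(h))\le C_h(S^h)$.
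\item If $\nu$ is admissible and $x_h\ge x_{h'}+T$, there is a bundle $S$ with $C_h(S)=0$ such that $S_t$ is weakly above $\nu_t(h')$ under $\rhd_{ht}$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(Statement 1.)} Fix $t$, $o$ and a point $x^0$. Let $J$ be the set of slots $h$ with $d_{ht}=0$ at $x^0$. For $h\in J$, the cost vanishes near $x^0$. So let $h\notin J$.

For an ordering $\pi$ of the slots, let $c^\pi(x)$ be the value of $c_{ht}(o)$ obtained by using $\pi$ in place of the queue. Each $c^\pi$ is continuous. At $x^0$, the slots in $J$ contribute the factor $1$ in \eqref{eq:avail}, so $c^\pi(x^0)$ depends only on how $\pi$ orders $\N\setminus J$. The levels of the slots in $\N\setminus J$ are constant near $x^0$. Thus, at every point near $x^0$, the cost equals one of finitely many continuous functions, all of which agree with it at $x^0$.

\textbf{(Statement 2.)} Fix $t$. Give each present slot $h$ its default if $t$ is special for $h$, and $S^h_t$ otherwise. These slots hold their objects by (D3) and (D4), so the objects are distinct by (D1).

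Now serve the absent slots, starting from the back of the queue. An absent slot in position $k$ sees at least $n-k+1$ objects with availability $1$. None of them is held by an earlier slot, and the later slots have taken only $n-k$ objects. So one is free. It costs $0$ by (D4).

\textbf{(Statement 3.)} Fix $t$ and let $o=\nu_t(h')$. If $h$ is absent, take $S_t=o$. Suppose that $h$ is present. It has a higher level than $h'$, and $a_{h't}(o)>0$. Since $\lambda_{ht}=0$, equation \eqref{eq:avail} and (D1) force $b_{ht}(o)>\frac12$. Some object above $o$ therefore has availability greater than $\frac12$ at $h$, and so $e_{ht}\rhd_{ht}o$. Take $S_t=e_{ht}$.
\end{proof}

\paragraph{The value of a slot.}
Represent each $\succeq_i$ on $X$ by an integer-valued utility $u_i:X\to\{0,\dots,V\}$, and define
\[
w_i(S)=\min\{u_i(o,S_{-t}):1\le t\le T,\ o\in O_t\}.
\]
An allocation is $1$-replaceable for $(i,j)$ exactly when $u_i(\mu(i))\ge w_i(\mu(j))$. If $\succeq_i$ is responsive, a term-by-term comparison of the minima gives
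\begin{equation}\label{eq:mono}
S\text{ dominates }S'\text{ for }i\implies w_i(S)\ge w_i(S').
\end{equation}

Let $\eta=1/(2nT^2)$. The construction has two parameters, to be chosen later: a \df{surcharge} $\rho:X\to[0,1]$ and \df{budgets} $\beta_i\ge1$. Write $K_h(S)=C_h(S)+\rho(S)$. The value of slot $h$ to agent $i$ is
\[
f_{ih}=\max_{S\in X}\Big\{w_i(S)-\frac{V+1}{\eta}\big(K_h(S)-\beta_i\big)^+\Big\},
\]
and a maximizer is a \df{target} of $i$ at $h$. By Lemma~\ref{lem:draft}, $f_{ih}$ is continuous in $x$. The bundle of defaults is within every budget, so $0\le f_{ih}\le V$. It follows that
\begin{align}
K_h(S)\le\beta_i&\implies f_{ih}\ge w_i(S),\label{eq:afford}\\
S\text{ is a target of }i\text{ at }h&\implies w_i(S)\ge f_{ih}\ \text{ and }\ K_h(S)<\beta_i+\eta.\label{eq:target}
\end{align}

\paragraph{Matching agents to slots.}
For a real $n\times n$ matrix $g=(g_{ih})$, let $p_{ih}$ be proportional to $(g_{ih}-\max_kg_{ik}+1)^+$, with $\sum_hp_{ih}=1$ for each $i$. The \df{demand} for slot $h$ is $D_h=\sum_ip_{ih}$. Demands are continuous in $g$ and sum to $n$. If they all equal $1$, then $p$ is doubly stochastic, and by the Birkhoff--von Neumann theorem some bijection $\sigma$ has $p_{i\sigma(i)}>0$ for all $i$. This means that
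\begin{equation}\label{eq:match}
g_{i\sigma(i)}>g_{ih}-1\quad\text{for all }i\text{ and }h.
\end{equation}

\begin{lemma}\label{lem:fixed}
Suppose that preferences are responsive, and let each slot $h$ draft with agent $h$'s rankings, ${\rhd_{ht}}=P_{ht}$. For any surcharge and budgets, there are $x\in[0,n(T+1)]^n$ and a bijection $\sigma$ from agents to slots with the following property. For every agent $i$, target $S$ of $i$ at $\sigma(i)$, admissible $\nu$ and slot $h$, at least one of these statements holds:
\begin{itemize}
\item[(a)] $w_i(S)\ge w_i(S')$ for every bundle $S'$ with $K_h(S')\le\beta_i$;
\item[(b)] $w_i(S)\ge w_i(\nu(h))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=n(T+1)$, and compute demands from
\[
g_{ih}=f_{ih}-(V+1)(x_i-x_h-T)^+.
\]
If $x_h\le x_i-T-1$, then $g_{ih}\le-1\le g_{ii}-1$, and so $p_{ih}=0$.

\begin{claim}
At some $x\in[0,M]^n$, all demands equal $1$.
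\end{claim}

Send each coordinate $x_h$ to the point of $[0,M]$ nearest to $x_h+1-D_h(x)$. By Brouwer's theorem this map has a fixed point $x$. There, $D_h>1$ implies $x_h=0$, and $D_h<1$ implies $x_h=M$.

If some demand differs from $1$, both cases occur. When the coordinates of $x$ are sorted, two consecutive ones then differ by more than $T+1$. Let $H$ be the set of indices above this gap. Agents in $H$ put all their weight on slots in $H$, so $\sum_{h\in H}D_h\ge|H|$. But every $h\in H$ has $x_h>0$, hence $D_h\le1$, and $H$ contains a slot with $D_h<1$. This contradiction proves the claim.

Take this $x$, and $\sigma$ as in \eqref{eq:match}. If $x_h\ge x_i-T$, then
\[
w_i(S)\ge f_{i\sigma(i)}\ge g_{i\sigma(i)}>g_{ih}-1=f_{ih}-1.
\]
Since $w_i$ is integer-valued, \eqref{eq:afford} gives (a). In particular, (a) holds for slot $i$.

If $x_h<x_i-T$, Statement 3 of Lemma~\ref{lem:draft} gives a bundle $S'$ that dominates $\nu(h)$ for $i$ and has $K_i(S')=\rho(S')\le\beta_i$. By (a) for slot $i$ and \eqref{eq:mono}, we get $w_i(S)\ge w_i(S')\ge w_i(\nu(h))$, which is (b).
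\end{proof}

\subsection{Heterogeneous rankings}

The following is our main result. The numbering of the agents in it is arbitrary.

\begin{proposition}\label{prop:main}
Suppose that preferences are responsive. For any $n$ and $T$, there is an allocation that is $2$-replaceable, and is $1$-replaceable for every $(i,j)$ with $i<j$. This allocation has swapBE. If preferences are also monotonic, it is EF2.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fixed} with $\rho=0$ and $\beta_i=1+(n-i)\eta$. For each $i$, choose a target $S^{\sigma(i)}$ of $i$ at $\sigma(i)$. By \eqref{eq:target},
\[
C_{\sigma(i)}(S^{\sigma(i)})<\beta_i+\eta\le1+n\eta<2.
\]
Let $\nu$ be given by Statement 2 of Lemma~\ref{lem:draft}, and set $\mu(i)=\nu(\sigma(i))$. This bundle differs from $i$'s target in at most one period, so
\begin{equation}\label{eq:own}
u_i(\mu(i))\ge w_i(S^{\sigma(i)}).
\end{equation}

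Fix $i\ne j$ and let $h=\sigma(j)$. If (b) holds, then \eqref{eq:own} shows that $\mu$ is $1$-replaceable for $(i,j)$. So assume (a), and note that $C_h(\mu(j))<\beta_j+\eta$. There are two cases.
\begin{enumerate}
\item $i<j$: Here $\beta_j+\eta\le\beta_i$, so (a) applies to $\mu(j)$ itself. With \eqref{eq:own}, we obtain $u_i(\mu(i))\ge w_i(\mu(j))$.
\item $i>j$: Form $S'$ from $\mu(j)$ by replacing its costliest object at $h$ with the default. Then
\[
C_h(S')\le(1-1/T)(1+n\eta)\le1\le\beta_i.
\]
By (a) and \eqref{eq:own}, $u_i(\mu(i))\ge w_i(S')$. A bundle attaining the minimum in $w_i(S')$ differs from $\mu(j)$ in at most two periods.
\end{enumerate}
The remaining assertions follow from Lemma~\ref{lem:replace}.
\end{proof}

\subsection{Common rankings}

The preceding proof loses one replacement because an agent does not control her special period, and another because her target may be slightly over budget. With common rankings we can arrange that no bundle suffers both losses. We put a small surcharge on higher-ranked objects. An agent who is disappointed in her special period then saves enough to be within budget.

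\begin{proposition}\label{prop:common}
Suppose that preferences are responsive, with common rankings in every period. For any $n$ and $T$, there is a $1$-replaceable allocation. It has swapBE, and it is EF1 if preferences are monotonic.
\end{proposition}

\begin{proof}
Let $r_t(o)$ be the number of objects ranked below $o$ in period $t$. Apply Lemma~\ref{lem:fixed} with $\beta_i=1$ for all $i$, and with
\[
\rho(S)=\eta\sum_tr_t(S_t)\le\eta T(n-1)<\frac1{2T}.
\]
For $h=\sigma(i)$, let $S^h$ minimize $K_h$ among the targets of $i$ at $h$. By \eqref{eq:target}, $K_h(S^h)<1+\eta$. Start from the admissible $\nu$ given by Statement 2 of Lemma~\ref{lem:draft}.

As long as some slot $h$ has $K_h(\nu(h))>1$, we \df{repair} it. We choose a period $t$ that maximizes $c_{ht}(\nu_t(h))$, and exchange the object $\nu_t(h)$ for $e_{ht}$ with the slot that currently has $e_{ht}$.

\begin{claim}
A repair of $h$ takes place in a period that is not special for $h$, and preserves admissibility. The other slot involved is absent in that period and receives a higher-ranked object. No slot is repaired twice.
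\end{claim}

Assume the claim for all earlier repairs, and consider the first repair of $h$. So far, $\nu(h)$ can have changed only in a period in which $h$ is absent. It therefore agrees with $S^h$ outside the special period, and has cost $0$ in that period. Hence
\[
\tfrac12<1-\rho(\nu(h))<C_h(\nu(h))\le C_h(S^h)<1+\eta.
\]
The object $o=\nu_t(h)$ thus costs more than $1/(2T)\ge n\eta$. So $t$ is not special for $h$, $o=S^h_t$, and $o\ne e_{ht}$.

Suppose that $e_{ht}$ were ranked above $o$. Substituting it for $o$ in $S^h$ would not lower $w_i$, by \eqref{eq:mono}. It would lower $C_h$ by more than $n\eta$ and raise $\rho$ by less than $n\eta$. The result would be a target with smaller $K_h$, contrary to the choice of $S^h$. So $o$ is ranked above $e_{ht}$.

Let $h'$ be the slot that has $e_{ht}$. Since $h$ holds $e_{ht}$, (D1) and admissibility imply that $h'$ is absent and ahead of $h$ in the queue. Then $a_{h't}(o)\ge a_{ht}(o)>0$, and the exchange preserves admissibility.

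After the repair, $C_h(\nu(h))\le(1-1/T)(1+\eta)$. Repairs of other slots leave this cost unchanged, as they affect $h$ only where it is absent. From then on,
\[
K_h(\nu(h))\le1-\frac1T+\eta+\eta T(n-1)\le1-\frac1{2T},
\]
so $h$ is not repaired again. This proves the claim.

The process ends with an admissible $\nu$ such that $K_h(\nu(h))\le1$ for every $h$.

\begin{claim}
The final bundle $\nu(h)$ is ranked below $S^h$ in at most one period.
\end{claim}

If $h$ was never repaired, the two bundles differ at most in the special period. Suppose that $h$ was repaired. Just before the repair, its object in the special period, if there is such a period, was weakly above that of $S^h$. Otherwise we would have had $K_h(\nu(h))\le K_h(S^h)-\eta<1$. Afterwards this object can only rise. So only the period of the repair can be ranked lower, which proves the claim.

Set $\mu(i)=\nu(\sigma(i))$. By the last claim, $\mu(i)$ dominates a bundle that differs from $S^{\sigma(i)}$ in at most one period, so \eqref{eq:own} holds. Every slot is now within budget, so either alternative of Lemma~\ref{lem:fixed} gives $w_i(S^{\sigma(i)})\ge w_i(\mu(j))$, for all $i$ and $j$. Thus $\mu$ is $1$-replaceable, and Lemma~\ref{lem:replace} applies.
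\end{proof}

\begin{remark}
Proposition~\ref{prop:common} covers goods with copies \citep{GHLT}, where nobody may receive two copies of the same good. Treat a good with $k\le n$ copies as a period with $k$ copies and $n-k$ blanks, the copies being ranked first. It follows that all copies can be allocated in an EF1 manner, for any number of agents with arbitrary monotonic preferences over sets of goods.
\end{remark}

\begin{remark}
For fixed $n$ and given rankings, the allocations of Propositions~\ref{prop:main} and~\ref{prop:common} can be found in time polynomial in $T$, using comparisons between bundles. Set aside the at most $n$ periods congruent to some $\lfloor x_h\rfloor+1$ modulo $T$. In any other period, the queue depends only on $(\lfloor x_h\rfloor)_h$, all slots are present, and all availabilities are $0$ or $1$. Admissibility then forces the outcome of serial dictatorship. Enumerating $(\lfloor x_h\rfloor)_h$, the assignments in the periods set aside, and $\sigma$ gives at most $(n(T+1)+1)^n(n!)^{n+1}$ candidates, and each can be tested directly.
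\end{remark}

The allocation of Proposition~\ref{prop:common} can also serve as a starting point for TTC+SD. The case $m=1$ of the next result is the existence statement in Proposition 2 of \citet{EGL}, and the induction step is an adaptation of theirs. Example~\ref{ex:ttc} satisfies our hypotheses with $m=T$, but does not satisfy theirs.

\begin{proposition}\label{prop:hybrid}
Let $1\le m\le T$. Suppose that preferences are monotonic, responsive, and directionally separable at every $t>m$. If $m\ge2$, suppose also that rankings are common in periods $1,\dots,m$. Then some allocation is EF1 and has swapBE.
\end{proposition}

\begin{proof}
The problem consisting of the first $m$ periods has a $1$-replaceable allocation. This is immediate for $m=1$, and follows from Proposition~\ref{prop:common} otherwise.

Let $t>m$, and take a $1$-replaceable allocation of the periods before $t$. Trade bundles along envy cycles until none remains. The set of bundles is unchanged and nobody is worse off, so the allocation is still $1$-replaceable. Let the agents pick from $O_t$, each ahead of all those she envies.

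Say that $i$ adds $o$ to $A$, and $j$ adds $o'$ to $B$. If $A\succeq_iB$, separability gives $(A,o)\succeq_i(B,o)$. Otherwise $i$ picked before $j$. Choose $R\in\prod_{\tau<t}O_\tau$ that differs from $B$ in at most one period and has $A\succeq_iR$. Responsiveness and separability give $(A,o)\succeq_i(A,o')\succeq_i(R,o')$. In both cases one replacement in $(B,o')$ suffices. Induction and Lemma~\ref{lem:replace} finish the proof.
\end{proof}

\section{Prime-power numbers of agents}

In Proposition~\ref{prop:main}, responsiveness served only to let an agent disregard slots of much lower priority. When $n$ is a prime power, symmetry can take its place.

Let $F$ be the space of $n$-tuples of distinct points in $\R^2$, and let $W=\{v\in\R^n:\sum_hv_h=0\}$. A map from $F$ to $\R^n$ is \df{equivariant} if permuting the points permutes the coordinates of the image in the same way. We use the case $d=2$ of Theorem 1.2 in \citet{BZ}: \emph{if $n$ is a prime power, there is no continuous equivariant map from $F$ to the unit sphere of $W$.}

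\begin{lemma}\label{lem:sym}
Let $n$ be a prime power, and let $g_i=(g_{ih})_h:F\to\R^n$ be continuous and equivariant for each agent $i$. Then \eqref{eq:match} holds at some point of $F$, for some bijection $\sigma$.
\end{lemma}

\begin{proof}
The excess demand $(D_h-1)_h$ is a continuous equivariant map from $F$ to $W$. It must vanish somewhere, since otherwise we could divide it by its norm. At such a point all demands equal $1$.
\end{proof}

Each $z\in F$ determines a draft as follows. Rescale $z$ so that the smallest sup-norm distance between two of its points is $2T$, and translate it horizontally so that the smallest first coordinate is $0$. Call the resulting points $(x_h,y_h)$. Slot $h$ has priority $x_h$, and ties between levels are broken by increasing $y_h$. All slots use the same, arbitrary, order $\rhd_t$ on $O_t$.

If $y_h=y_{h'}$ for two distinct slots at some $z^0$, then $|x_h-x_{h'}|\ge2T$, so these slots have different levels in every period at all points near $z^0$. The queues are therefore well defined. Moreover, near $z^0$ they coincide with the queues given by one fixed tie-breaking order, namely any order consistent with the values of $y$ at $z^0$. So Lemma~\ref{lem:draft} applies, and costs are continuous on $F$. Permuting the points of $z$ merely relabels the slots.

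\subsection{Arbitrary preferences}

\begin{proposition}\label{prop:prime}
Suppose that $n$ is a prime power. For any $T$ and any preferences, there is an allocation that is $2$-replaceable, and is $1$-replaceable for every $(i,j)$ with $i<j$. This allocation has swapBE, and it is EF2 if preferences are monotonic.
\end{proposition}

\begin{proof}
Let $\rho=0$ and $\beta_i=1+(n-i)\eta$. For each $i$, the values $(f_{ih})_h$ are continuous and equivariant on $F$. Lemma~\ref{lem:sym} gives a point of $F$ and a bijection $\sigma$ with $f_{i\sigma(i)}>f_{ih}-1$ for all $i$ and $h$. By \eqref{eq:afford}, \eqref{eq:target} and the integrality of $w_i$, alternative (a) of Lemma~\ref{lem:fixed} holds for every agent and slot. The proof of Proposition~\ref{prop:main} used responsiveness only through that lemma, so the rest of it applies unchanged.
\end{proof}

\begin{remark}
SwapBE cannot be strengthened to swapEF in Proposition~\ref{prop:prime}. For $T\ge3$ and all large $n$, Theorem 4(ii) of \citet{CRDS} gives a common valuation on $nT$ objects such that every division into $n$ sets of size $T$ leaves some envy that no single exchange eliminates. Splitting these objects into $T$ periods of $n$ objects gives a problem with no swapEF allocation.
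\end{remark}

\subsection{Three agents with additive utilities}

With additive utilities, agents can discount a period while its queue changes. With three agents, at most two periods are discounted at a time, and one swap makes up for both.

\begin{proposition}\label{prop:three}
If $n=3$ and preferences are additive, then a swapEF allocation exists for any $T$.
\end{proposition}

\begin{proof}
Take additive representations $u_i$, scaled so that unequal utilities of bundles differ by at least $1$. For $z\in F$, let $\nu$ give the $k$th object under $\rhd_t$ to the $k$th slot in the period-$t$ queue. Define
\[
\omega_t=\min\{1,2d_{1t},2d_{2t},2d_{3t}\},\qquad g_{ih}=\sum_t\omega_t\,u_{it}(\nu_t(h)).
\]
The period-$t$ queue is locally constant wherever $\omega_t>0$. So each $g_i$ is continuous, and it is equivariant. Take $z$ and $\sigma$ from Lemma~\ref{lem:sym}, and let $\mu(i)=\nu(\sigma(i))$. A slot with $x_h=0$ has no special period, so $\omega_t<1$ in at most two periods.

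Suppose that $i$ envies $j$. Let $\delta_t=u_{it}(\mu_t(j))-u_{it}(\mu_t(i))$, and let $\delta_s>0$ be the largest of these differences. By \eqref{eq:match},
\[
\sum_t\delta_t=\sum_t\omega_t\delta_t+\sum_t(1-\omega_t)\delta_t<1+2\delta_s.
\]
Therefore
\[
u_i(\mu_s(i),\mu_{-s}(j))-u_i(\mu_s(j),\mu_{-s}(i))=\sum_t\delta_t-2\delta_s<1.
\]
By the choice of scale, this difference is at most $0$. A swap in period $s$ eliminates the envy.
\end{proof}

\end{document}
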